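# Calibration limits of the second-order Jensen inequality and a square-root repulsion for particle variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle variational inference (PVI) expresses uncertainty through an ensemble whose members repel each other. Futami et al. derived such a repulsion from a second-order Jensen inequality based on the variance of the loss. We determine how accurately this approach can express the sampling uncertainty of a misspecified model. First, we prove a sharp lower bound for second-order repulsions that are summed over the data, with any variational family and any data-independent regularizer. If the noise variance of a linear regression ranges over $[a,b]$, a method that is never overconfident must sometimes overstate the variance by the factor $(a+b)^2/(4ab)$. Second, we show that the repulsion of Futami et al. can be doubled without violating their inequality, but that its original strength is the only one that can be exact under a correct model and conservative near it. Finally, we derive a Jensen inequality whose repulsion is a square root of the Gram matrix of the losses. With $d+1$ particles in dimension $d$, the resulting PVI attains the sandwich covariance in every regular model. No other continuous spectral function of that matrix does so.

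## 1 Introduction

Ensembles are used both to predict and to report how uncertain the fitted model is. In particle variational inference (PVI), the spread of the ensemble results from a balance between data fit and repulsion. Masegosa [2] showed that a repulsion arises from sharpening the Jensen inequality, and that it helps when the model is misspecified. Futami et al. [1] obtained a repulsion based on the variance of the loss and connected it to existing PVI methods. They argued that it gives more reasonable epistemic uncertainty than the repulsion of [2].

The obvious way to improve these results is to recover more of the Jensen gap, and several objectives do so [3, 4, 5]. However, a tighter inequality need not give a more accurate spread. Under misspecification, the sampling uncertainty of the fitted parameter is the sandwich covariance [6], which the Bayesian posterior does not reproduce [7]. We ask how closely a repulsive objective can reproduce it.

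Our contributions are the following.

1. We prove a sharp lower bound for second-order repulsions that are summed over the data points. No variational family, prior, fixed temperature or parameter repulsion removes the error.
2. We show that the inequality of [1] is locally loose by exactly a factor of two, and that this looseness is necessary for a method that is exact under a correct model and conservative near it.
3. We construct a square-root repulsion that escapes the lower bound. It satisfies a Jensen inequality and is calibrated with the smallest possible number of particles. Under light tails, it also predicts at least as well as exact Bayesian model averaging, to first order in the inverse sample size.

## 2 Background

Here we recall the loss repulsion and define calibration.

### 2.1 Loss repulsion

The data $x_1,\dots,x_D$ are drawn independently from $\nu$. The model is $p(x|\theta)$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$. The prior density $\pi$ is positive and $C^2$ on $\Theta$. We write $\ell_x(\theta)=\ln p(x|\theta)$ and $\ell_t=\ell_{x_t}$. For a distribution $q$ on $\Theta$, let

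$$
\mathcal L(q)=-\sum_{t=1}^D\mathbb E_q\ell_t,\qquad \mathrm{CE}(q)=-\mathbb E_\nu\ln\mathbb E_q\,p(x|\theta),\qquad Y_x=\ell_x-\mathbb E_q\ell_x .
$$

The Jensen gap at $x$ is $\ln\mathbb E_qe^{Y_x}$. An *ensemble* $\rho$ is the uniform distribution on particles $\theta_1,\dots,\theta_N$. For ensembles, Theorem 3 of [1] states that

$$
\ln\mathbb E_\rho e^{Y_x}\ \ge\ R(x,\rho):=\tfrac14\,\mathbb E_\rho\!\left[Y_x^2\exp\!\big(Y_x-2\max_iY_x(\theta_i)\big)\right]. \tag{1}
$$

Up to a constant, their PVI minimizes $\mathcal L(\rho)-\sum_tR(x_t,\rho)-\mathbb E_\rho\ln\pi$; see their Eqs. (25) and (37).

### 2.2 Misspecification and calibration

Throughout, $d$ and $N$ are fixed, $D\to\infty$, and limits of random quantities are in probability. We call a problem $(p,\nu)$ *regular* if the following hold.

- Each $\ell_x$ is $C^3$. Its derivatives of orders one to three are bounded on $\Theta$ by $M(x)$, where $\mathbb E_\nu M^2<\infty$.
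- The function $\mathbb E_\nu\ell_x$ is finite and has a unique maximizer $\theta^*$, which is an interior point.
- The matrices $H=-\mathbb E_\nu\nabla^2\ell_x(\theta^*)$ and $J=\mathbb E_\nu\nabla\ell_x(\theta^*)\nabla\ell_x(\theta^*)^\top$ are positive definite.

It is *light-tailed* if also $\mathbb E_\nu e^{cM}<\infty$ for all $c$. In a regular problem, the maximum likelihood estimator $\hat\theta$ satisfies $\sqrt D(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma)$, where $\Sigma=H^{-1}JH^{-1}$ is the sandwich covariance [6, 8].

Put $u=\sqrt D(\theta-\hat\theta)$, $\bar u=\mathbb E_qu$ and $C=C(q)=D\,\mathrm{Cov}_q(\theta)$. A data-dependent $q$ is

- *local* if $\mathbb E_q|u|^3=O_p(1)$;
- *stable* if it is local and $\bar u\to0$;
- *conservative* if it is stable and $C\succeq\Sigma-o_p(1)$;
- *calibrated* if it is stable and $C\to\Sigma$.

If $q$ is calibrated, the usual $\chi^2$ ellipsoid built from its mean and covariance covers $\theta^*$ with asymptotically nominal probability. If $q$ is conservative, the asymptotic coverage is at least nominal.

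Our lower bound uses linear regression. For $s>0$, let $\mathcal G_s$ be the set of problems with $x=(z,y)$, model $\mathcal N(y;\theta^\top z,1)$, and true law $y|z\sim\mathcal N(\theta^{*\top}z,s)$. Here $\theta^*$ is any interior point, and $z$ is any bounded random vector with $\mathbb Ezz^\top\succ0$. These problems are regular and light-tailed, with

$$
H=\mathbb Ezz^\top,\qquad J=sH,\qquad\Sigma=sH^{-1}.
$$

The model is correct exactly when $s=1$.

## 3 Method

We first prove the lower bound and show that it is attained. We then construct a repulsion to which it does not apply.

### 3.1 Additive repulsions

As an inequality, Eq. (1) can be improved.

**Proposition 1.** *For every ensemble and $0<\lambda\le1$,*

$$
2\lambda R(x,\rho)\le\lambda^{-1}\ln\mathbb E_\rho e^{\lambda Y_x}. \tag{2}
$$

*In particular, Eq. (1) holds with $2R$ in place of $R$. For $N\ge2$, the factor $2$ is best possible.*

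The proof is in Appendix B.1. To see whether this improvement is useful, we consider a general class of objectives.

**Definition 1.** An *additive method of strength* $\lambda\ge0$ minimizes

$$
\mathcal F(q)=\mathcal L(q)-\sum_{t=1}^D\mathcal R(x_t,q)+\Omega_D(q) \tag{3}
$$

over a fixed family $\mathcal Q$ of distributions on $\Theta$. The regularizer $\Omega_D:\mathcal Q\to(-\infty,\infty]$ is arbitrary, but it is nonrandom and the same for all problems. The repulsion satisfies, for a constant $c_0$,

$$
\left|\mathcal R(x,q)-\tfrac\lambda2\,\mathbb E_qY_x^2\right|\le c_0\,\mathbb E_q|Y_x|^3\qquad\text{for all }x\text{ and }q\in\mathcal Q. \tag{4}
$$

The output is a measurable choice of $q$ for which $\mathcal F(q)$ is finite and within $o_p(1)$ of the infimum.

The strength is the fraction of the Jensen gap that is recovered when the losses are close together. Table 1 lists examples, which are verified in Appendix B.1. The regularizer can absorb a prior, a divergence, a deterministic temperature schedule, or a repulsion between parameters.

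Table 1: Strengths of existing objectives.

| Objective | Family $\mathcal Q$ | $\lambda$ |
|---|---|---|
| Tempered Bayes; objectives with parameter repulsion | any | $0$ |
| Loss repulsion $R$ [1] | $N$ particles | $1/2$ |
| Predictive variance [2], with the maximum over particles | $N$ particles | $1$ |
| PAC$^m$ [3] | any | $1-1/m$ |
| $\alpha$-Rényi loss [5], the exact mixture loss when $\alpha=1$ | $N$ particles | $\alpha$ |

### 3.2 A lower bound for additive repulsions

Our first main result shows that being conservative at one noise level forces a minimum spread on every other problem.

**Theorem 1.** *Suppose that an additive method of strength $\lambda$ is conservative on all of $\mathcal G_s$. Then $\lambda s\le1$. If $\lambda s<1$, then on every regular problem on which the method is stable, we have $H-\lambda J\succ0$ and*

$$
C\succeq s(1-\lambda s)\,(H-\lambda J)^{-1}-o_p(1). \tag{5}
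$$

*Proof sketch:* To leading order, the data affect the spread only through $H-\lambda J$. We compare two problems on data sets with nearly equal estimators. Adding the two optimality conditions cancels the regularizer and shows that the spread is monotone in $H-\lambda J$. The full proof is in Appendix B.2. □

The next two consequences are proved in Appendix B.3.

**Corollary 1.** *Let $0<a<b$. Suppose that an additive method is conservative on $\mathcal G_s$ for every $s\in[a,b]$. Then $\lambda b<1$, and on all of $\mathcal G_a$ or on all of $\mathcal G_b$,*

$$
C\succeq\frac{(a+b)^2}{4ab}\,\Sigma-o_p(1). \tag{6}
$$

**Corollary 2.** *Suppose that an additive method is calibrated on $\mathcal G_1$ and conservative on $\mathcal G_s$ for all $s$ in a neighborhood of $1$. Then $\lambda=1/2$. On every regular problem on which it is stable, we have $J\prec2H$ and $C\succeq(2H-J)^{-1}-o_p(1)$.*

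**Remark 1.** By Corollary 1, no additive method is calibrated on an interval of noise levels, even for $d=1$. Corollary 2 selects the strength of Eq. (1). It excludes the tighter repulsion $2R$, the repulsion of [2], and PAC$^m$ for every $m\ne2$, whatever the regularizer.

### 3.3 Sharpness of the lower bound

Both bounds are attained with finitely many particles and a log-determinant regularizer.

**Theorem 2.** *Let $\mathcal Q$ be the ensembles of size $N$. Let $\mathcal R$ have strength $\lambda>0$ and satisfy $\mathcal R(x,\rho)\le\lambda^{-1}\ln\mathbb E_\rho e^{\lambda Y_x}$. Consider a light-tailed regular problem with $\lambda J\prec H$ and*

$$
\mathbb E_\nu\big[(p(x|\theta)/p(x|\theta^*))^\lambda\big]<1\qquad\text{for all }\theta\ne\theta^*. \tag{7}
$$

*(i) Let $N\ge d+1$, $\kappa>0$ and $\Omega_D=-\mathbb E_\rho\ln\pi-\frac\kappa2\ln\det C(\rho)$. Then the method is stable and $C\to\kappa(H-\lambda J)^{-1}$.*

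*(ii) Let $\Omega_D=-\mathbb E_\rho\ln\pi$. Then, with probability tending to one, every exact minimizer has all its particles at the MAP estimate.*

*Proof sketch:* The inequality $\ln v\le v-1$ bounds the objective below by a functional that is linear in $\rho$. This confines every particle to a $D^{-1/2}$-neighborhood of the MAP estimate, where the objective is explicit. The full proof is in Appendix B.4. □

Eq. (7) is a strict form of the central condition [9]. It holds on $\mathcal G_s$ whenever $\lambda s<1$, because its left-hand side equals

$$
\mathbb E\exp\!\big(-\tfrac\lambda2(1-\lambda s)((\theta-\theta^*)^\top z)^2\big).
$$

Take $\lambda=1/(a+b)$, $\mathcal R=\lambda^{-1}\ln\mathbb E_\rho e^{\lambda Y_x}$ and $\kappa=(a+b)/4$. On $\mathcal G_s$ with $s\in[a,b]$, part (i) gives

$$
C\to\frac{(a+b)^2}{4s(a+b-s)}\,\Sigma .
$$

This factor lies between $1$ and $(a+b)^2/(4ab)$, so Corollary 1 is sharp.

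Next take $\mathcal R=R$, which is allowed by Eq. (2), and $\kappa=1/2$. Then $C\to(2H-J)^{-1}$, so Corollary 2 is sharp. This method is conservative on *every* problem covered by Theorem 2, because

$$
\Sigma^{-1}-(2H-J)=(H-J)J^{-1}(H-J)\succeq0 .
$$

Its error is quadratic in $H-J$, whereas the error of the Bayesian posterior is linear.

**Remark 2.** Part (ii) with $\mathcal R=R$ describes the PVI of [1]. Its hypotheses hold in every correctly specified light-tailed regular problem. There $J=H$, and Eq. (7) says that the Hellinger affinity is below one. In such problems, the loss repulsion alone produces no diversity for large $D$.

### 3.4 A square-root Jensen inequality

To escape the lower bound, we let the data points interact. For an ensemble, let $Y\in\mathbb R^{N\times D}$ have entries $Y_{it}=Y_{x_t}(\theta_i)$, and let $G=YY^\top/N$. Locally, an additive repulsion sums to $\frac\lambda2\operatorname{tr}G$. We use $\operatorname{tr}G^{1/2}$ instead.

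By the duality of the nuclear and operator norms, and since $\mathbf 1^\top Y=0$,

$$
\operatorname{tr}G^{1/2}=\max_{W\in\mathcal W_0}\frac1N\langle W,Y\rangle,\qquad \mathcal W_0=\{W\in\mathbb R^{N\times D}:\mathbf 1^\top W=0,\ \|W\|_{\rm op}^2\le N\}.
$$

With $k=\min(d,N-1)$, define the truncated version

$$
S(\rho)=\max_{W\in\mathcal W}\frac1N\langle W,Y\rangle,\qquad\mathcal W=\{W\in\mathcal W_0:\|W\|_F^2\le Nk,\ W_{it}\ge-1\}. \tag{8}
$$

**Theorem 3.** *For every data set and every ensemble,*

$$
\sum_{t=1}^D\ln\mathbb E_\rho\,p(x_t|\theta)\ \ge\ \sum_{t=1}^D\mathbb E_\rho\ln p(x_t|\theta)+S(\rho)-k. \tag{9}
$$

*Proof.* Fix $W\in\mathcal W$ and $t$. The weights $w_i=1+W_{it}$ are nonnegative and have mean one. The Gibbs variational inequality and $w\ln w\le w(w-1)$ give

$$
\ln\frac1N\sum_ie^{Y_{it}}\ge\frac1N\sum_i(w_iY_{it}-w_i\ln w_i)\ge\frac1N\sum_i(W_{it}Y_{it}-W_{it}^2).
$$

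Sum over $t$, use $\|W\|_F^2\le Nk$, and maximize over $W$. □

Thus $(\mathcal L-S)/D$ bounds the training cross-entropy from above, up to $k/D$. There is no bandwidth to choose.

### 3.5 Application to particle variational inference

We propose the objective

$$
\mathcal F_S(\rho)=\mathcal L(\rho)-S(\rho)-\mathbb E_\rho\ln\pi. \tag{10}
$$

Let $\hat H$ and $\hat J$ be the empirical versions of $H$ and $J$ at $\hat\theta$. Our second main result is the following.

**Theorem 4.** *Let $N\ge d+1$. On every regular problem, the following hold.*

*(i) Every minimizer of $\mathcal F_S$ is calibrated. More precisely,*

$$
\bar u=O_p(D^{-1/2}),\qquad C=\hat H^{-1}\hat J\hat H^{-1}+O_p(D^{-1/2}).
$$

*(ii) Let $\rho^0$ be any local ensemble with $C(\rho^0)^{-1}=O_p(1)$, and let $W$ attain $S(\rho^0)$. Let $\theta_i$ maximize $\sum_t(1+W_{it})\ell_t+\ln\pi$. Then the ensemble $\theta_1,\dots,\theta_N$ is calibrated.*

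*Both statements also hold with $\operatorname{tr}G^{1/2}$ and $\mathcal W_0$ in place of $S$ and $\mathcal W$.*

*Proof sketch:* For fixed $W$, each particle solves a reweighted MAP problem. Only the projection of $W$ onto the $d$-dimensional span of the scores moves the particles to leading order. The objective is optimal when this projection saturates the operator norm constraint, which gives the sandwich covariance. The full proof is in Appendix B.5. □

By part (ii), one round of alternating optimization from a local start suffices. The size $d+1$ is minimal, since $C$ is singular for smaller ensembles. The next theorem shows that the square root is forced, and that a constant of order $d$ in Eq. (9) is necessary.

**Theorem 5.** *Let $N\ge d+1$, and replace $S$ in Eq. (10) by another function $S'$ of the ensemble and the data.*

*(i) Let $S'=f(G)$, where $f$ is a fixed continuous function of the eigenvalues with $f(0)=0$. If the minimizers are calibrated on every regular problem, then $f(G)=\operatorname{tr}G^{1/2}$ whenever $\operatorname{rank}G\le d$. For $N=d+1$, this covers every $G$ that can occur.*

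*(ii) Let $S'$ vanish when all particles coincide, and let it satisfy Eq. (9) with a constant $k'$ in place of $k$. If a minimizer is calibrated on some problem in $\mathcal G_{1/2}$, then $k'\ge d/8$.*

The proof is in Appendix B.6. Finally, we compare the generalization error with that of the exact Bayesian posterior $q_{\rm B}$.

**Corollary 3.** *On every light-tailed regular problem, the ensembles of Theorem 4 satisfy*

$$
D\,[\mathrm{CE}(q_{\rm B})-\mathrm{CE}(\rho)]\to\frac12\sum_{j=1}^d(r_j-1)^2,
$$

*where $r_1,\dots,r_d$ are the eigenvalues of $H^{-1}J$.*

The proof is in Appendix B.7. Fushiki [10] established this advantage over Bayesian prediction for the ideal bootstrap. Corollary 3 obtains it with $d+1$ deterministic particles.

## 4 Discussion and Related work

### 4.1 Relation to tighter Jensen inequalities

The works [1, 2, 3, 4] mainly study predictive risk. The closest analysis to ours is by Cordero-Encinar et al. [5]. They found that $H-\alpha J$ governs the local stability of a point mass under the population $\alpha$-Rényi loss, and our local expansion contains the same matrix. What we add is a lower bound that holds for all regularizers, its sharp constant, and the special role of strength $1/2$. The cancellation in our proof is the standard argument that a minimizer responds monotonically to a linear perturbation.

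### 4.2 Relation to calibrated inference

A single learning rate cannot in general match the sandwich covariance; see the review [11]. Known remedies include an explicit Gaussian correction [12], a posterior built from normalized scores [13], and random reweighting of the likelihood [14, 15]. One can also compute the sandwich matrix and place $d+1$ points by hand. Theorem 4 shows that the same covariance results from a fit-plus-repulsion objective that involves only loss values and satisfies a Jensen inequality.

Our method can be read as a weighted likelihood bootstrap [14] whose weights are optimized. A fixed number of independent replicates is not calibrated, since their sample covariance remains random. Second-order balanced resampling [16] removes this randomness, but needs a number of replicates that grows with $D$. Ye and Liu [17] optimize a small set of particles to approximate the bootstrap distribution. The duality between $\chi^2$-bounded reweighting and a standard deviation is familiar from generalized empirical likelihood [18], and Eq. (8) is a matrix version of it.

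### 4.3 Scope

The results are asymptotic and concern regular models of fixed dimension. They do not cover the neural networks used in the experiments of [1]. The lower bound does not cover regularizers that depend on the data, such as tuned temperatures or kernels evaluated on training inputs. It also does not cover update rules that are not defined by an objective.

## 5 Examples

Consider the model $\mathcal N(x;\theta,1)$ on $\mathbb R$, with a flat prior, $D\ge2$, and two particles $m\pm h$ with $h\ge0$. Let $v^2=\sum_t(x_t-m)^2$. Then $S=hv$, and up to a constant

$$
\mathcal F_S=\tfrac12v^2+\tfrac12Dh^2-hv .
$$

Minimizing gives $h=v/D$ and then $m=\bar x$. The particles therefore sit exactly at the sample mean plus and minus one plug-in standard error.

Table 2 gives limiting variance ratios on $\mathcal G_s$, computed from the formulas above. The additive methods are those of Theorem 2(i) with $\kappa=1-\lambda$, so all are calibrated at $s=1$. A value below one means overconfidence, which occurs if the repulsion of [1] is either weakened or strengthened.

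Table 2: The limit of $C$ as a multiple of $\Sigma$.

| Method | $s=0.5$ | $s=0.8$ | $s=1$ | $s=1.2$ | $s=1.5$ |
|---|---|---|---|---|---|
| Bayes | 2.00 | 1.25 | 1 | 0.83 | 0.67 |
| $R/2$ | 1.71 | 1.17 | 1 | 0.89 | 0.80 |
| $R$ | 1.33 | 1.04 | 1 | 1.04 | 1.33 |
| $3R/2$ | 0.80 | 0.78 | 1 | 2.08 | not stable |
| Square root $S$ | 1 | 1 | 1 | 1 | 1 |

## 6 Conclusion

We determined how well an additive second-order Jensen objective can be calibrated under misspecification. Within this class, the strength of the repulsion in [1] is the only one that combines exactness under a correct model with conservativeness near it. An explicit error remains in every case, and a square-root repulsion removes it with $d+1$ particles. Extending the analysis to growing dimension and to singular models remains open.

## A Preliminary estimates

### A.1 Standard facts

Let $M_t=M(x_t)$ and $g_t=\nabla\ell_t(\hat\theta)$. Since $\mathbb EM^2<\infty$, we have $\sum_tM_t^2=O_p(D)$ and $\max_tM_t=o_p(\sqrt D)$. Consistency of $\hat\theta$ and the derivative bounds give $\hat H\to H$ and $\hat J\to J$. We work on the event, of probability tending to one, that $\hat\theta$ is interior and $\hat H,\hat J\succ0$. On it, $\sum_tg_t=0$.

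Let $V\in\mathbb R^{D\times d}$ have rows $V_t=g_t^\top(D\hat J)^{-1/2}$. Then

$$
V^\top V=I,\qquad\max_t|V_t|=o_p(1). \tag{11}
$$

We use the uniform law of large numbers for functions that are continuous in a compact parameter and have an integrable envelope [8, Example 19.8]. We also use the following fact.

**Quadratic growth.** Let random $C^2$ functions $\psi_D$ and their Hessians converge uniformly on $\Theta$ to $\psi$ and its Hessian. Suppose that $\theta^*$ is the unique maximizer of $\psi$ and that $\nabla^2\psi(\theta^*)\prec0$. Let $\theta_D\to\theta^*$ be critical points of $\psi_D$. Then for some $c>0$, with probability tending to one,

$$
\psi_D(\theta)-\psi_D(\theta_D)\le-c|\theta-\theta_D|^2\qquad\text{on }\Theta .
$$

In a small fixed ball around $\theta^*$, this is Taylor's theorem. Outside the ball, it follows from uniform convergence and the boundedness of $\Theta$. In particular, with probability tending to one,

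$$
\sum_t\big(\ell_t(\theta)-\ell_t(\hat\theta)\big)\le-c|u|^2\qquad\text{on }\Theta. \tag{12}
$$

### A.2 Local expansion

**Lemma 1.** *For any local $q$ and any repulsion satisfying Eq. (4),*

$$
\mathcal L(q)-\mathcal L(\delta_{\hat\theta})=\tfrac12\bar u^\top H\bar u+\tfrac12\operatorname{tr}(HC)+o_p(1),\qquad\sum_t\mathcal R(x_t,q)=\tfrac\lambda2\operatorname{tr}(JC)+o_p(1),
$$

*and $\mathbb E_q\ln\pi=\ln\pi(\hat\theta)+o_p(1)$. For a local ensemble, let $U$ have rows $(u_i-\bar u)^\top$. Then $\|Y-U\hat J^{1/2}V^\top\|_F=o_p(1)$.*

*Proof.* The first formula is Taylor's theorem. Its remainder is at most $D^{-3/2}\sum_tM_t\,\mathbb E_q|u|^3$. The statement about $\pi$ holds because $\ln\pi$ is Lipschitz.

Write $\ell_t(\theta)-\ell_t(\hat\theta)=D^{-1/2}g_t^\top u+e_t$. Then $|e_t|\le M_t|u|^2/(2D)$ and $|e_t|\le2M_t|u|/\sqrt D$. Multiplying these bounds gives

$$
\sum_t\mathbb E_qe_t^2\le D^{-3/2}\sum_tM_t^2\,\mathbb E_q|u|^3=o_p(1).
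$$

Centering does not increase this sum. This proves the statement about $Y$. By the triangle inequality, it also gives $\sum_t\mathbb E_qY_{x_t}^2=\operatorname{tr}(\hat JC)+o_p(1)$. Finally,

$$
\sum_t\mathbb E_q|Y_{x_t}|^3\le8D^{-3/2}\max_tM_t\sum_tM_t^2\,\mathbb E_q|u|^3=o_p(1),
$$

and Eq. (4) completes the proof. □

These bounds involve $q$ only through $\mathbb E_q|u|^3$. Hence $q$ may also depend on another data set.

### A.3 Reweighted estimates

For $w\in\mathbb R^D$, define $b_w=D^{-1/2}\sum_tw_tg_t=\hat J^{1/2}V^\top w$ and

$$
\Lambda_w(\theta)=\sum_t(1+w_t)\big(\ell_t(\theta)-\ell_t(\hat\theta)\big)+\ln\frac{\pi(\theta)}{\pi(\hat\theta)} .
$$

**Lemma 2.** *Uniformly over $|w|\le\sqrt N$ and over the maximizers of $\Lambda_w$,*

$$
u=\hat H^{-1}b_w+O_p(D^{-1/2}),\qquad\max\Lambda_w=\tfrac12b_w^\top\hat H^{-1}b_w+O_p(D^{-1/2}).
$$

*Proof.* By Cauchy–Schwarz, $\sum_t|w_t|M_t=O_p(\sqrt D)$ uniformly in $w$. Together with Eq. (12), this gives $\Lambda_w\le-c|u|^2+O_p(1)|u|$. Since $\Lambda_w(\hat\theta)=0$, every maximizer has $|u|=O_p(1)$ and is interior with probability tending to one.

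For $|u|=O_p(1)$, we have

$$
\nabla_u\Lambda_w=b_w-\hat Hu+O_p(D^{-1/2}).
$$

Indeed, the unweighted terms contribute an error of at most $D^{-3/2}|u|^2\sum_tM_t$. The weighted terms contribute at most $D^{-1}|u|\sum_t|w_t|M_t$, and the prior contributes $O(D^{-1/2})$. Setting the gradient to zero gives the first claim. Integrating it from $u=0$ gives the second. □

The case $w=0$ shows that a MAP estimate $\tilde\theta$ satisfies $\tilde\theta=\hat\theta+O_p(1/D)$.

## B Proofs of Section 3

### B.1 Proof of Proposition 1 and Table 1

Write $Y=Y_x$ and $Y_{\max}=\max_iY(\theta_i)\ge0$. Let $Z=\mathbb E_\rho e^{\lambda Y}$, so that $1\le Z\le e^{\lambda Y_{\max}}$. Using $\mathbb E_\rho Y=0$ and $e^v-1-v\ge\frac12v^2e^{\min(v,0)}$, we get

$$
\ln Z\ge\frac{Z-1}{Z}\ge\frac{\lambda^2}2\,\mathbb E_\rho\!\left[Y^2e^{\lambda(\min(Y,0)-Y_{\max})}\right].
$$

For $\lambda\le1$, the exponent is at least $\min(Y,0)-Y_{\max}\ge Y-2Y_{\max}$. This proves Eq. (2).

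As $Y\to0$ in $\mathbb R^N$, we have $R=\frac14\mathbb E_\rho Y^2+O(|Y|^3)$ and $\alpha^{-1}\ln\mathbb E_\rho e^{\alpha Y}=\frac\alpha2\mathbb E_\rho Y^2+O(|Y|^3)$. Taking $\alpha=1$ shows that the factor $2$ is optimal.

The repulsion of [2] is $\frac12e^{-2Y_{\max}}\mathrm{Var}_\rho(e^Y)=\frac12\mathbb E_\rho Y^2+O(|Y|^3)$. All three functions are $O(1+|Y|^2)$ globally, so Eq. (4) holds for fixed $N$.

The PAC$^m$ repulsion is $\mathbb E\ln(m^{-1}\sum_je^{Y_j})$, where the $Y_j$ are independent copies of $Y$. The function inside the expectation has bounded third derivatives. Its second-order Taylor polynomial at zero has expectation $\frac12(1-1/m)\mathbb E_qY^2$. This gives Eq. (4) for every $q$. □

### B.2 Proof of Theorem 1

Put $A=H-\lambda J$. Primes refer to a second problem.

**Lemma 3.** *Consider two regular problems with the same $\theta^*$. Suppose that the method is stable on the first and conservative on the second, and that $B=A'-A\succeq0$. Then $\operatorname{tr}(BC)\ge\operatorname{tr}(B\Sigma')-o_p(1)$.*

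*Proof.* Draw the two data sets independently, and let $q,q'$ be the outputs. Since $\Delta=\sqrt D(\hat\theta-\hat\theta')=O_p(1)$, each output is local for both problems. Add the inequalities

$$
\mathcal F(q)\le\mathcal F(q')+o_p(1),\qquad\mathcal F'(q')\le\mathcal F'(q)+o_p(1).
$$

The finite numbers $\Omega_D(q)$ and $\Omega_D(q')$ cancel. Lemma 1 and stability then give

$$
\operatorname{tr}(AC)+\operatorname{tr}(A'C')\le\operatorname{tr}(AC')+\operatorname{tr}(A'C)+\Delta^\top(H+H')\Delta+o_p(1).
$$

Since $B\succeq0$ and $C'\succeq\Sigma'-o_p(1)$, it follows that

$$
\operatorname{tr}(B\Sigma')\le\operatorname{tr}(BC)+\Delta^\top(H+H')\Delta+o_p(1). \tag{13}
$$

Suppose that the lemma fails. Then for some $\delta>0$, the event $E=\{\operatorname{tr}(BC)\le\operatorname{tr}(B\Sigma')-\delta\}$ has probability at least $\delta$ along a subsequence. Choose $\eta>0$ with $\eta^2\|H+H'\|\le\delta/2$. Choose a compact set that contains $\sqrt D(\hat\theta-\theta^*)$ with probability at least $1-\delta/2$, and cover it by finitely many open balls of diameter $\eta$.

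The variable $\sqrt D(\hat\theta'-\theta^*)$ has a nondegenerate Gaussian limit. For large $D$, it therefore lies in each of these balls with probability at least some $\beta>0$. The event $E$ depends only on the first data set, so independence gives

$$
\mathbb P(E,\ |\Delta|\le\eta)\ge\beta\delta/2
$$

along the subsequence. On this event, the $o_p(1)$ term in Eq. (13) is at least $\delta/2$, a contradiction. □

We now prove the theorem.

*The case $\lambda s>1$ is impossible.* Apply Lemma 3 to two problems in $\mathcal G_s$ with $H=I$ and $H'=\varepsilon I$, where $0<\varepsilon<1$. Then $B=(\lambda s-1)(1-\varepsilon)I\succ0$, so $\operatorname{tr}C\ge ds/\varepsilon-o_p(1)$. As $\varepsilon$ is arbitrary, this contradicts $C=O_p(1)$.

Now let $\lambda s<1$ and $\kappa_s=s(1-\lambda s)$. Fix a regular problem on which the method is stable. Every $A'\succ0$ is realized in $\mathcal G_s$, with the same $\theta^*$, by taking $H'=A'/(1-\lambda s)$. For that problem, $\Sigma'=\kappa_sA'^{-1}$.

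*The matrix $A$ is positive definite.* Suppose not, and write $A=A_+-A_-$ in terms of its positive and negative parts. Take $A'=A_++\varepsilon I$, so that $B=A_-+\varepsilon I$. The matrices $B$ and $A'$ commute. On an eigenvector for the least eigenvalue of $A$, they have eigenvalues $\|B\|$ and $\varepsilon$, respectively. Hence

$$
\|B\|\operatorname{tr}C\ge\operatorname{tr}(BC)\ge\kappa_s\|B\|/\varepsilon-o_p(1).
$$

This again contradicts $C=O_p(1)$.

*Proof of Eq. (5).* For a unit vector $v$, take $A'=A+\varepsilon vv^\top$. Lemma 3 gives

$$
v^\top Cv\ge\kappa_s\,v^\top(A+\varepsilon vv^\top)^{-1}v-o_p(1).
$$

As $\varepsilon>0$ is arbitrary, $v^\top Cv\ge\kappa_sv^\top A^{-1}v-o_p(1)$. Since $C=O_p(1)$, applying this on arbitrarily fine finite nets of the unit sphere proves Eq. (5). □

### B.3 Proofs of Corollaries 1 and 2

Under the hypothesis of Corollary 1, Theorem 1 gives $\lambda b\le1$, so $\lambda a<1$. Applying it with $s=a$ to a problem in $\mathcal G_b$ gives $\lambda b<1$.

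On $\mathcal G_r$, we have $(H-\lambda J)^{-1}=\Sigma/\kappa_r$. Thus, for all $r,s\in[a,b]$,

$$
C\succeq(\kappa_s/\kappa_r)\Sigma-o_p(1)\qquad\text{on }\mathcal G_r. \tag{14}
$$

The function $\kappa_s/s$ is affine in $s$. For $s=(a+b)/2$, we therefore have

$$
\kappa_s=\frac{a+b}4\left(\frac{\kappa_a}a+\frac{\kappa_b}b\right)\ge\frac{(a+b)^2}{4ab}\min(\kappa_a,\kappa_b).
$$

This proves Corollary 1.

For Corollary 2, use Eq. (14) with $r=1$ on a small interval around $1$. Calibration gives $\kappa_s\le\kappa_1$ on that interval. So the derivative $1-2\lambda$ of $\kappa_s$ at $s=1$ vanishes. The remaining claims are Theorem 1 with $s=1$ and $\lambda=1/2$. □

### B.4 Proof of Theorem 2

Let $\mathcal F_0$ be the objective in part (ii). Define

$$
\psi_D(\theta)=\frac1{\lambda D}\sum_t\left(e^{\lambda(\ell_t(\theta)-\ell_t(\tilde\theta))}-1\right)+\frac1D\ln\frac{\pi(\theta)}{\pi(\tilde\theta)} .
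$$

The assumed bound on $\mathcal R$ and $\ln v\le v-1$ give

$$
\mathcal F_0(\rho)-\mathcal F_0(\delta_{\tilde\theta})\ge-D\,\mathbb E_\rho\psi_D .
$$

We have $\psi_D(\tilde\theta)=0$. We also have $\nabla\psi_D(\tilde\theta)=0$, since $\tilde\theta$ is an interior MAP estimate.

By the light tails, the uniform law of large numbers applies on $\Theta\times\Theta$. Together with $\tilde\theta\to\theta^*$, it shows that $\psi_D$ and its Hessian converge uniformly to

$$
\psi(\theta)=\lambda^{-1}\Big(\mathbb E_\nu\big[(p(x|\theta)/p(x|\theta^*))^\lambda\big]-1\Big)
$$

and its Hessian. By Eq. (7), $\theta^*$ is the unique maximizer of $\psi$. Moreover, $\nabla^2\psi(\theta^*)=-A\prec0$. Quadratic growth now gives, with probability tending to one and for all ensembles,

$$
\mathcal F_0(\rho)-\mathcal F_0(\delta_{\tilde\theta})\ge cT,\qquad T=D\,\mathbb E_\rho|\theta-\tilde\theta|^2 .
$$

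This proves part (ii).

For part (i), we have $\operatorname{tr}C\le T$, so

$$
\mathcal F(\rho)-\mathcal F_0(\delta_{\tilde\theta})\ge cT-\tfrac{\kappa d}2\ln(T/d).
$$

Since $N\ge d+1$, there is a local ensemble with $\bar u=0$ and $C=\kappa A^{-1}$. By Lemma 1, the left-hand side is $O_p(1)$ for this ensemble. Hence the output has $T=O_p(1)$ and is local.

On local ensembles, Lemma 1 gives, up to a term that does not depend on $\rho$,

$$
\mathcal F=\tfrac12\bar u^\top H\bar u+\tfrac12\operatorname{tr}(AC)-\tfrac\kappa2\ln\det C+o_p(1).
$$

The leading expression is strictly convex in $(\bar u,C)$ and is minimized at $(0,\kappa A^{-1})$. The output comes within $o_p(1)$ of its minimum, so $(\bar u,C)\to(0,\kappa A^{-1})$. □

### B.5 Proof of Theorem 4

Let $W_i$ denote the rows of $W$. Since $\mathbf 1^\top W=0$, up to a constant

$$
-\mathcal F_S(\rho)=\max_{W\in\mathcal W}\frac1N\sum_i\Lambda_{W_i}(\theta_i).
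$$

Thus a minimizer comes with a matrix $W$ that maximizes $\Phi(W)=N^{-1}\sum_i\max\Lambda_{W_i}$, and each $\theta_i$ maximizes $\Lambda_{W_i}$.

For $W\in\mathcal W_0$, we have $|W_i|\le\sqrt N$. Put $Q=N^{-1/2}WV$. Then $Q^\top Q\preceq I$ and $\mathbf 1^\top Q=0$. Hence $\sum_ib_{W_i}=0$, and

$$
N^{-1}\sum_ib_{W_i}b_{W_i}^\top=\hat J^{1/2}Q^\top Q\hat J^{1/2}.
$$

By Lemma 2, the particles that maximize the $\Lambda_{W_i}$ form a local ensemble. Uniformly in $W$, they satisfy

$$
\bar u=O_p(D^{-1/2}),\qquad C=\hat H^{-1}\hat J^{1/2}Q^\top Q\hat J^{1/2}\hat H^{-1}+O_p(D^{-1/2}), \tag{15}
$$

$$
\Phi(W)=\tfrac12\operatorname{tr}\big(Q^\top Q\,\hat J^{1/2}\hat H^{-1}\hat J^{1/2}\big)+O_p(D^{-1/2}). \tag{16}
$$

Call $P\in\mathbb R^{N\times d}$ a *frame* if $P^\top P=I$ and $\mathbf 1^\top P=0$. Frames exist because $N\ge d+1$. The matrix $W_P=\sqrt NPV^\top$ lies in $\mathcal W_0$ and has $\|W_P\|_F^2=Nd$. By Eq. (11), its entries are $o_p(1)$, uniformly in $P$. So with probability tending to one, every $W_P$ lies in $\mathcal W$. For $W=W_P$, we have $Q=P$.

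*(i)* Compare the optimal $W$ with any $W_P$ in Eq. (16). This gives

$$
\operatorname{tr}\big((I-Q^\top Q)\hat J^{1/2}\hat H^{-1}\hat J^{1/2}\big)\le O_p(D^{-1/2}).
$$

The matrix $I-Q^\top Q$ is positive semidefinite, and $\hat J^{1/2}\hat H^{-1}\hat J^{1/2}$ has a positive definite limit. Hence $Q^\top Q=I+O_p(D^{-1/2})$, and Eq. (15) gives the claim.

*(ii)* For $\rho^0$, put $Z=N^{-1/2}U\hat J^{1/2}$. By Lemma 1, uniformly on $\mathcal W_0$,

$$
N^{-1}\langle W,Y\rangle=\operatorname{tr}(Q^\top Z)+o_p(1).
$$

Write the polar decomposition $Z=PT$, where $T=(\hat J^{1/2}C(\rho^0)\hat J^{1/2})^{1/2}$. Then $P$ is a frame and $T^{-1}=O_p(1)$. Comparing the optimal $W$ with $W_P$ gives $\operatorname{tr}(Q^\top PT)\ge\operatorname{tr}T-o_p(1)$. Since $Q^\top Q\preceq I$,

$$
\operatorname{tr}\big((Q-P)^\top(Q-P)T\big)\le2\operatorname{tr}T-2\operatorname{tr}(Q^\top PT)\le o_p(1).
$$

Hence $Q-P\to0$ and $Q^\top Q\to I$. Eq. (15) gives the claim.

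The argument is unchanged if the maxima are taken over $\mathcal W_0$. □

### B.6 Proof of Theorem 5

*(i)* For positive semidefinite $\Gamma\in\mathbb R^{d\times d}$, let $\phi(\Gamma)=f(\Gamma\oplus0)$. Given $\Gamma\succ0$, take the model $\mathcal N(x;\theta,\Gamma^{1/2})$ and $\nu=\mathcal N(\theta^*,\Gamma)$. This problem is regular, with $H=\Gamma^{-1/2}$, $J=I$ and $\Sigma=\Gamma$.

For local ensembles, Lemma 1 gives $G=UU^\top/N+o_p(1)$. The matrix $UU^\top/N$ has the same nonzero eigenvalues as $C=U^\top U/N$. So, up to a constant, the objective is

$$
\tfrac12\bar u^\top H\bar u+\tfrac12\operatorname{tr}(\Gamma^{-1/2}C)-\phi(C)+o_p(1).
$$

Compare the calibrated minimizer with an ensemble that has $\bar u=0$ and $C=\Gamma'\succ0$. In the limit, we obtain

$$
\phi(\Gamma')-\phi(\Gamma)\le\tfrac12\operatorname{tr}\big(\Gamma^{-1/2}(\Gamma'-\Gamma)\big).
$$

Exchanging $\Gamma$ and $\Gamma'$ bounds the same difference below by $\frac12\operatorname{tr}(\Gamma'^{-1/2}(\Gamma'-\Gamma))$. Hence $\phi$ is differentiable on the positive definite cone, with gradient $\frac12\Gamma^{-1/2}$. This is also the gradient of $\operatorname{tr}\Gamma^{1/2}$. Continuity and $\phi(0)=0$ give $\phi(\Gamma)=\operatorname{tr}\Gamma^{1/2}$ for all $\Gamma\succeq0$.

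*(ii)* Comparing the minimizer with $\delta_{\hat\theta}$, and then using the assumed Jensen inequality, gives

$$
\mathcal L(\rho)-\mathcal L(\delta_{\hat\theta})\le S'(\rho)+o_p(1)\le\sum_t\ln\mathbb E_\rho e^{Y_{x_t}}+k'+o_p(1).
$$

The Jensen gap has strength one. Lemma 1 and calibration therefore yield $k'\ge\frac12\operatorname{tr}((H-J)\Sigma)$. On $\mathcal G_{1/2}$, this equals $d/8$. □

### B.7 Proof of Corollary 3

We first show that every stable $q$ satisfies

$$
D\,[\mathrm{CE}(q)-\mathrm{CE}(\delta_{\hat\theta})]=\tfrac12\operatorname{tr}((H-J)C)+o_p(1). \tag{17}
$$

For a fresh point $x$, let $\zeta(x)=\mathbb E_q[p(x|\theta)/p(x|\hat\theta)]-1$. The likelihood ratio, its reciprocal and its first three derivatives are bounded by $K(x)=ce^{cM(x)}$, for a constant $c\ge1$. All moments of $K$ are finite. Taylor's theorem at $\hat\theta$ gives

$$
\zeta(x)=\frac{\nabla\ell_x^\top\bar u}{\sqrt D}+\frac{\operatorname{tr}\big[(\nabla^2\ell_x+\nabla\ell_x\nabla\ell_x^\top)\,\mathbb E_quu^\top\big]}{2D}+K(x)\,O_p(D^{-3/2}).
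$$

It also gives $|\zeta(x)|\le K(x)\,o_p(D^{-1/2})$. Both stochastic bounds are uniform in $x$.

Since $|\ln(1+\zeta)-\zeta|\le K^2\zeta^2$, the left-hand side of Eq. (17) equals $-D\,\mathbb E_\nu\zeta+o_p(1)$. We have $\mathbb E_\nu\nabla\ell_x(\hat\theta)=O_p(D^{-1/2})$ and $\bar u\to0$, so the linear term is negligible. Moreover, $\mathbb E_\nu[\nabla^2\ell_x+\nabla\ell_x\nabla\ell_x^\top]$ at $\hat\theta$ converges to $J-H$. This proves Eq. (17).

By Eq. (12), the posterior density of $u$, divided by its value at zero, is bounded by a constant multiple of $e^{-c|u|^2}$ with probability tending to one. It converges to $e^{-u^\top Hu/2}$ uniformly on compact sets. Hence $q_{\rm B}$ is stable with $C\to H^{-1}$. Applying Eq. (17) to $q_{\rm B}$ and to $\rho$, and subtracting, gives the limit

$$
\tfrac12\operatorname{tr}\big((H-J)(H^{-1}-\Sigma)\big)=\tfrac12\operatorname{tr}\big((I-JH^{-1})^2\big)=\tfrac12\sum_j(r_j-1)^2 .\qquad\square
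$$
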